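# Spliced Estimators: Optimal Learning of MAP Freshness for Unknown Markov Sources under Poisson Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured estimators improve information freshness by letting the estimate change between updates, but they are designed from the generator of the source. We determine what the freshness of the maximum a posteriori (MAP) estimator costs when the generator is unknown. The source is an irreducible continuous time Markov chain with $S$ states, read instantaneously and without error at Poisson query times. We introduce the spliced estimator, which joins pairs of past transitions and takes a vote. It has no parameters. Over the first $n$ queries, its expected average binary freshness is within $C\sqrt{S/n}$ of that of the MAP estimator, where $C$ is an absolute constant. No assumption is made on the transition rates, the mixing time or the stationary distribution. For $2\le S\le n$, this worst-case order is optimal among all estimators. Estimators that use only the transitions out of the last sampled state cannot attain it: for $S\le n\le cS^{7/4}$, their worst-case loss is at least of order $(S/n)^{1/3}$.

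## I. Introduction

A remote monitor has to maintain an estimate of its source between one update and the next. The timeliness of this estimate is commonly measured by the age of information [1], the age of incorrect information [2] or binary freshness [3]. For a source $X(t)$ with estimate $\hat X(t)$, the fresh when equal version of binary freshness is

$$\mathbb E[\Delta]=\limsup_{t_0\to\infty}\frac1{t_0}\,\mathbb E\int_0^{t_0}\mathbf 1\{X(t)=\hat X(t)\}\,dt .\tag{1}$$

The simplest choice is the martingale estimator, which repeats the last sample. Liyanaarachchi, Ulukus and Akar [4] showed that a pull-based monitor can do substantially better by changing its estimate as the sample ages. Their structured estimators move from the martingale estimator toward the optimal MAP estimator. However, the martingale estimator needs no model, whereas the thresholds and values of a structured estimator are computed from the generator. How long must a monitor that lacks the generator wait before it can enjoy the same gain?

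There are three obstacles. The generator has $S(S-1)$ unknown rates of arbitrary sizes. The MAP estimate is needed at a continuum of ages and may switch many times, while no two query intervals have the same length. Finally, the data come from a single trajectory, which may not mix during the period of interest.

In this work, we consider a finite irreducible continuous time Markov chain (CTMC) under instantaneous Poisson queries. We show that, in the worst case, none of these obstacles costs more than a constant factor. Our contributions are as follows.

- We introduce the *spliced estimator*, a structured estimator built from the samples alone. Its cumulative freshness regret against the MAP estimator over $n$ queries is at most $C\sqrt{Sn}$ for every such source. Thus, $O(S/\epsilon^2)$ queries bring the average loss below $\epsilon$.
- We prove a matching lower bound for $2\le S\le n$, which already holds for reversible sources. The two bounds differ by an absolute constant, with no logarithmic factor.
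- We show that learning each row of the transition function separately incurs worst-case regret $\Omega(S^{1/3}n^{2/3})$ when $S\le n\le cS^{7/4}$.

## II. Related Work

Query-based sampling of CTMCs under binary freshness was studied in [3] with the martingale estimator. The closest works to ours are [4], which introduces the exponential, Erlang and $\tau$-MAP estimators, and its successors [5], [6], which introduce multi-stage estimators and optimize the query rates. All of them take the generator as known. The work in [7] considers a discrete time source with unknown transition probabilities, and proposes a gradient scheme with an asymptotic convergence statement. We are not aware of an earlier finite-time guarantee for the problem considered here.

Estimating a generator from discrete observations is a classical problem [8], and random observation times are treated in [9], [10]. Learning Markov semigroups through the Laplace transform is studied in [11]. Our aim is different: we bound the loss of the resulting decisions uniformly over all generators. In this respect we follow [12], which finds the optimal one-step prediction risk of a discrete time chain without a mixing assumption. That risk, in Kullback–Leibler (KL) divergence, is of order $(S^2/n)\log(n/S^2)$ for $3\le S\le c\sqrt n$.

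Two earlier ideas underlie our estimator. The density of a sum of independent variables can be estimated at the parametric rate by averaging over pairs of observations [13]. Recorded transitions can also be joined into artificial trajectories, as in [14]. Here these ideas have to work without smoothness assumptions and on one dependent trajectory.

## III. Preliminaries

Let $X(t)$ be an irreducible CTMC on $\{1,\dots,S\}$ with generator $Q=\{q_{ij}\}$, exit rates $q_i=-q_{ii}$ and stationary distribution $\boldsymbol\pi$. The law of $X(0)$ is arbitrary. We write $P(t)=e^{Qt}$, $P_i(t)$ for its $i$th row, $\boldsymbol v_j$ for the $j$th unit vector and $|\cdot|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Since the rates are unrestricted, $P(t)$ has no uniform Lipschitz constant. It does have the following regularity in mean square.

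**Lemma 1.** *For every generator $Q$, every state $k$ and every $d\ge0$,*

$$\int_0^\infty|P_k(t+d)-P_k(t)|^2\,dt\le d .$$

The proof is in Appendix A. Chain-independent bounds on diagonal transition functions go back to [15], but we do not know a published source for Lemma 1.

The next lemma controls a sum of independent vectors when the terms are selected after all of them have been seen. It takes the place of a mixing assumption. Its proof, in Appendix B, uses truncation and contraction in the manner of [16], [17].

**Lemma 2.** *Let $\Psi_1,\dots,\Psi_J$ be independent bounded random elements of a separable Banach space, and let $\lambda_j>0$. Let $\omega_j=\sup_\varphi\mathbb E[\varphi(\Psi_j)^4]$, where $\varphi$ ranges over the linear functionals of norm at most one. There is a random variable $H\ge0$ such that, simultaneously for all $B\subseteq\{1,\dots,J\}$,*

$$\Big\|\sum_{j\in B}\Psi_j\Big\|\le\sum_{j\in B}\lambda_j+\sum_{j=1}^J\frac{\omega_j}{\lambda_j^3}+H .$$

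*Moreover, $\mathbb E[H^4]\le4^4\,\mathbb E\|\sum_j\varepsilon_j\Psi_j\|^4$, where the $\varepsilon_j$ are independent fair signs, independent of the $\Psi_j$.*

## IV. Spliced Estimators

We use the sampling model of [4]. The monitor queries the source at times $0=G_0<G_1<\cdots$ and immediately receives $X_\ell=X(G_\ell)$. The gaps $T_\ell=G_\ell-G_{\ell-1}$ are independent exponential variables of rate $\mu$, independent of the source.

We call $(X_{\ell-1},T_\ell,X_\ell)$ the $\ell$th *record*. It is a record *from* $X_{\ell-1}$, with gap $T_\ell$ and end state $X_\ell$. Let $\mathcal F_\ell$ be generated by $X_0$ and the first $\ell$ records. At age $t$ of the $\ell$th interval $[G_{\ell-1},G_\ell)$, an estimator outputs a state $\hat j_\ell(t)$. This state may depend on $t$, on $\mathcal F_{\ell-1}$ and on private randomness, but not on $Q$.

### A. MAP Estimator and Regret

If the last sample is $i$ and its age is $t$, the state has conditional law $P_i(t)$. The MAP estimator $\hat X_{\rm MAP}$ knows $Q$ and outputs $\arg\max_jP_{ij}(t)$. We define the regret of an estimator $\hat X$ as

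$$\begin{aligned}R_n&=\mu\,\mathbb E\int_0^{G_n}\big(\mathbf 1\{X(t)=\hat X_{\rm MAP}(t)\}-\mathbf 1\{X(t)=\hat X(t)\}\big)dt\\&=\sum_{\ell=1}^n\mathbb E\int_0^\infty\mu e^{-\mu t}\Big(\max_jP_{X_{\ell-1}j}(t)-P_{X_{\ell-1}\hat j_\ell(t)}(t)\Big)dt .\end{aligned}\tag{2}$$

Since $\mathbb E[G_n]=n/\mu$, the ratio $R_n/n$ is the average freshness lost over the first $n$ intervals.

### B. Local Estimators

An estimator is *local* if the only data it uses are the last sample $i$, its age and the past records from $i$. An example is a vote among the end states of those records from $i$ whose gaps are close to the current age. Kernel, histogram and nearest neighbor estimates of the row $P_i(t)$ all give local estimators.

### C. Spliced Estimator

The spliced estimator is built in three steps.

*Tables.* Number the records from each state $k$ in order of occurrence. For $r\ge0$, *block* $(k,r)$ consists of those numbered $2^r,\dots,2^{r+1}-1$. Block $(k,-1)$ is empty. The *current* block of $k$ is its latest completed block. Among the records of block $(k,r)$, together with the trivial record $(k,0,k)$, take the one with the largest gap not exceeding $u$. Its end state is denoted by $J_{k,r}(u)$, and we call $J_{k,r}$ the *table* of the block.

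*Splicing.* Let $J_k^\ell$ be the table of the block of $k$ that is current at the start of interval $\ell$. Record $\ell$ is extended to all ages $t\ge T_\ell$ by

$$Y_\ell(t)=J^\ell_{X_\ell}(t-T_\ell).\tag{3}$$

That is, we follow record $\ell$ to its end state, and cover the remaining time with an earlier record from that state.

*Voting.* Suppose that the last sample is $i$ and its age is $t$. Every record $\ell$ in the current block of $i$ with $T_\ell\le t$ casts one vote for $Y_\ell(t)$. The estimator outputs a state with the most votes. If there is no vote, it outputs $i$.

**Remark 1.** On each interval, the spliced estimator has finitely many stages, and the first stage is the martingale estimate. It is therefore a multi-stage structured estimator as in [5], [6], with thresholds and values read from the data. It does not use $Q$, $S$, $\mu$ or $n$.

## V. Main Results

We first give the guarantee for the spliced estimator.

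**Theorem 1.** *For every irreducible CTMC with $S$ states, every initial distribution, every $\mu>0$ and every $n\ge1$, the spliced estimator satisfies*

$$R_n\le C\sqrt{Sn}.$$

The proof is in Appendix C. By Lemma 1, a table made of $M$ records has bias $O(M^{-1/2})$. Its noise at a given age does not shrink with $M$, since each entry is a single observation. Splicing removes this noise, because the first record enters the table at a random age, and the vote averages over that age. Lemma 2 shows that the averaging survives although the trajectory itself decides which tables are in use.

Next, we show that no estimator has a better worst-case order.

**Theorem 2.** *Let $2\le S\le n$. For every estimator, there is a stationary, irreducible and reversible CTMC with at most $S$ states on which $R_n\ge c\sqrt{Sn}$.*

The proof is in Appendix D. Together, the two theorems determine the price of not knowing the source.

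**Corollary 1.** *For $2\le S\le n$, the minimax freshness loss over irreducible CTMCs with at most $S$ states satisfies*

$$c\sqrt{S/n}\ \le\ \inf_{\hat X}\ \sup_{X}\ \frac{R_n}{n}\ \le\ C\sqrt{S/n}.$$

The sources in Theorem 2 hide only one bit for each pair of states. Thus, learning the entire dependence of the MAP estimate on the age is no harder, in order, than learning one bit per state. The guarantee also holds over a fixed time horizon, as shown in Appendix E.

**Corollary 2.** *For every irreducible CTMC with $S$ states and every $t_0>0$, the expected average freshness of the spliced estimator over $[0,t_0]$ is within $C\sqrt{S/(\mu t_0)}$ of that of the MAP estimator. In particular, the two have the same $\mathbb E[\Delta]$.*

**Remark 2.** The fresh when close metric of [3] awards a score $f(j,\hat j)\in[0,1]$, with $f(j,j)=1$. Suppose that $\sum_jf(j,\hat j)^2\le b^2$ for all $\hat j$, and let the estimator maximize the total score of its votes. Its regret against the best estimator that knows $Q$ is then at most $Cb\sqrt{Sn}$. The only change in the proof is a factor $b$ in (9).

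Finally, we show that the records from other states are indispensable. The proof is in Appendix F.

**Theorem 3.** *Let $S\le n\le cS^{7/4}$. For every local estimator, there is a stationary irreducible CTMC with at most $S$ states on which $R_n\ge cS^{1/3}n^{2/3}$.*

At the upper end of this range, the bound exceeds that of Theorem 1 by a factor of order $S^{1/8}$.

## VI. Examples

In this section, we illustrate the results with two sources that can be evaluated analytically.

### A. A Ring of Fast and Slow States

Let $\mu=1$ and $D\ge K\ge5$. Consider a directed ring of $D$ segments. Each segment has $K$ *fast* states with exit rate $K^2$, followed by one *slow* state with exit rate $K^{3/2}$.

Appendix F shows that the MAP freshness is at least $cK^{-1/2}$. By (19), the martingale estimator and every $\tau$-MAP estimator have freshness at most $4K^{-3/2}$, so the gain from the MAP estimator is large. By Theorem 1, the spliced estimator attains half of the MAP freshness with $O(K)$ queries per state. By (20), on some labeling of the ring, a local estimator keeps losing $cK^{-1/2}$ until it has made $\Omega(K^{3/2})$ queries per state.

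### B. Periodic Queries

The randomness of the queries cannot be dropped from Theorem 1. The reason is aliasing, of the kind found in [18], which Poisson sampling is known to avoid [19].

Consider the two directed rings on three states, one in each direction, with rate $2\pi\mu/\sqrt3$ and a uniform initial state. With $\phi=\pi\mu t$, their transition functions are

$$P^\pm_{i,i+d}(t)=\tfrac13+\tfrac23e^{-\sqrt3\phi}\cos(\phi\mp2\pi d/3).$$

These agree at $t=1/\mu$. Hence, queries with period $1/\mu$ have the same law under both sources.

For $\phi\in[\pi/2,\pi]$, any guess is correct with probability at most $\frac13+\frac13e^{-\sqrt3\phi}|\cos\phi|$, on average over the two sources. The MAP guess exceeds this by $e^{-\sqrt3\phi}\sin\phi/\sqrt3$. Therefore, for every $n$ and every estimator, one of the two sources causes an average loss of at least

$$\frac1{\sqrt3\,\pi}\int_{\pi/2}^{\pi}e^{-\sqrt3\phi}\sin\phi\,d\phi>0.005 .$$

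## VII. Conclusion

We showed that, under instantaneous Poisson queries, the MAP freshness of an unknown $S$-state irreducible CTMC can be learned with minimax loss of order $\sqrt{S/n}$ for $2\le S\le n$. The optimal order is attained by a structured estimator that splices two past transitions and needs no information about the source. We did not optimize the constants, and the estimator stores a number of records that grows with $n$. Learning the query times together with the estimator remains open, and Section VI-B shows that such a policy has to guard against aliasing. It is also open whether longer splices remove the factor $b$ in Remark 2.

## Appendix A: Proof of Lemma 1

Fix $\epsilon>0$, and let $Q_\epsilon=Q-\epsilon I$ and $P^\epsilon(t)=e^{-\epsilon t}P(t)$. The symmetric matrix $\Phi=\int_0^\infty P^\epsilon(t)P^\epsilon(t)^T\,dt$ satisfies $Q_\epsilon\Phi+\Phi Q_\epsilon^T=-I$. Hence, $B=-Q_\epsilon\Phi$ satisfies

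$$B+B^T=I,\qquad Q_\epsilon B+BQ_\epsilon^T=Q_\epsilon .$$

The first identity gives $B_{ii}=1/2$. For $i\ne j$, the second then gives

$$(q_i+q_j+2\epsilon)B_{ij}=\sum_{l\notin\{i,j\}}\big(q_{il}B_{lj}+q_{jl}B_{il}\big)+\frac{q_{ji}-q_{ij}}2 .$$

Suppose that $b=\max_{i,j}|B_{ij}|>1/2$. At a maximizing pair, the left side has absolute value $(q_i+q_j+2\epsilon)b$, while the right side has absolute value at most $(q_i+q_j)b$. This is impossible, so $|B_{ij}|\le1/2$ for all $i,j$.

Now let $g(d)=(P^\epsilon(d)\Phi)_{kk}=\int_0^\infty\langle P_k^\epsilon(t+d),P_k^\epsilon(t)\rangle\,dt$. Since $P^\epsilon(d)$ is substochastic, $g'(d)=-(P^\epsilon(d)B)_{kk}\ge-1/2$. Therefore,

$$\int_0^\infty|P_k^\epsilon(t+d)-P_k^\epsilon(t)|^2dt\le2g(0)-2g(d)\le d .$$

Letting $\epsilon\to0$ and applying Fatou's lemma completes the proof.

## Appendix B: Proof of Lemma 2

Let $\varphi$ range over a countable set of functionals of norm at most one such that $\|z\|=\sup_\varphi\varphi(z)$ for all $z$. Let $\psi_j(y)=(y-\lambda_j)^+$. For every $B$,

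$$\Big\|\sum_{j\in B}\Psi_j\Big\|-\sum_{j\in B}\lambda_j\le\sup_\varphi\sum_{j=1}^J\psi_j(\varphi(\Psi_j)).$$

Since $\psi_j(y)\le y^4/\lambda_j^3$, the right side is at most $\sum_j\omega_j/\lambda_j^3+H$, where

$$H=\sup_\varphi\Big|\sum_j\big(\psi_j(\varphi(\Psi_j))-\mathbb E\,\psi_j(\varphi(\Psi_j))\big)\Big| .$$

Symmetrization gives $\mathbb E[H^4]\le2^4\,\mathbb E\sup_\varphi|\sum_j\varepsilon_j\psi_j(\varphi(\Psi_j))|^4$.

The contraction principle [16, Theorem 4.12] states the following. If the $\psi_j$ are 1-Lipschitz and vanish at zero, $F$ is convex and increasing, and $\mathcal Y\subset\mathbb R^J$ is bounded, then

$$\mathbb E\,F\Big(\tfrac12\sup_{y\in\mathcal Y}\Big|\sum_j\varepsilon_j\psi_j(y_j)\Big|\Big)\le\mathbb E\,F\Big(\sup_{y\in\mathcal Y}\Big|\sum_j\varepsilon_jy_j\Big|\Big).$$

Applying it conditionally on the $\Psi_j$, with $F(y)=y^4$, gives the bound on $\mathbb E[H^4]$.

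## Appendix C: Proof of Theorem 1

The estimator commutes with a change of time scale, so we take $\mu=1$. Since $R_n\le n$, we may assume that $m=n/S\ge1$. We will show that $R_n\le CS\sqrt m$.

### 1) Notation

Let $N_k$ be the number of records from $k$ among the first $n$, and let $p_{k,r}=\mathbb P(N_k\ge2^r)$. Since $\sum_kN_k=n$,

$$\sum_kp_{k,r}\le S\min\{1,m/2^r\}.\tag{4}$$

Let $\theta_r=2^{-r/2}\max\{1,m/2^r\}^{1/4}$. Summing geometric series on both sides of $2^r=m$ gives

$$\sum_{r\ge0}2^r\theta_r\min\{1,m/2^r\}^{3/4}\le C\sqrt m,\qquad\sum_{r\ge0}\frac1{4^r\theta_r^3}\le\frac C{\sqrt m}.\tag{5}$$

The first bound remains true when $2^r\theta_r$ is replaced by the smaller $2^{r/2}$ or $1$, and when the exponent $3/4$ is replaced by $1$.

Let $x(t)=1-e^{-t}$ and $\kappa(t)=t+3$, and define the weights

$$w(t)=\frac{e^{-t}}{x(t)},\qquad\rho(t)=\frac{e^{-t/2}}{x(t)^{2/3}},\qquad\eta(t)=\frac{e^{-t}}{x(t)^{1/3}} .$$

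The functions $\eta$ and $\kappa\rho$ are integrable on $(0,\infty)$. Since $x$ is increasing,

$$w(s+u)\le\rho(s)\eta(u),\qquad e^u\frac{w(s+u)^2}{\rho(s+u)}\le\rho(s)\rho(u),\qquad\eta(u)^2=e^{-3u/2}\rho(u).\tag{6}$$

For $g:(0,\infty)\to\mathbb R^S$, let $\|g\|=\int_0^\infty w|g|$. All functions are taken to be zero at negative arguments. For a scalar function $f\ge0$, the first inequality in (6) gives the convolution bound

$$\|f*g\|\le\int_0^\infty\rho f\cdot\int_0^\infty\eta|g| .\tag{7}$$

We write $a_{ik}=\int_0^\infty\rho(s)P_{ik}(s)\,ds$, so that $a_{ik}>0$ and $\sum_ka_{ik}\le C$.

As in [20], we generate the records from independent lists, one for each state. The list of $k$ contains i.i.d. pairs $(u,j)$ with density $e^{-u}P_{kj}(u)$, and the $b$th record from $k$ is its $b$th entry. Every block is then defined whether or not the trajectory reaches it, and different blocks are independent. The event $\{N_k\ge2^r\}$ is decided before any entry of block $(k,r)$ is read, so it is independent of that block.

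### 2) Reduction to the table errors

Let $\xi_\ell(t)=\mathbf 1\{T_\ell\le t\}\boldsymbol v_{Y_\ell(t)}$, and write $i=X_{\ell-1}$. The tables $J_k^\ell$ are $\mathcal F_{\ell-1}$-measurable. By the Chapman–Kolmogorov equation, $\mathbb E[\xi_\ell(t)\mid\mathcal F_{\ell-1}]=x(t)P_i(t)+\Lambda_\ell(t)$, where

$$\Lambda_\ell(t)=\sum_k\int_0^te^{-s}P_{ik}(s)\big(\boldsymbol v_{J_k^\ell(t-s)}-P_k(t-s)\big)ds .\tag{8}$$

Fix a block $(i,r)$ of size $M=2^r\ge1$. Let $D_{i,r}(t)$ be the sum of $\xi_\ell(t)-\mathbb E[\xi_\ell(t)\mid\mathcal F_{\ell-1}]$ over its records with $\ell\le n$. If the block is completed within the first $n$ records, its vector of votes is

$$V(t)=Mx(t)P_i(t)+D_{i,r}(t)+\sum_{\ell\text{ in the block}}\Lambda_\ell(t).$$

The output $\hat j$ maximizes $V_j(t)$, also when there is no vote. Hence,

$$\max_jP_{ij}(t)-P_{i\hat j}(t)\le2\,\Big|\frac{V(t)}{Mx(t)}-P_i(t)\Big| .\tag{9}$$

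The block supplies the votes in at most $2M$ intervals. The empty block of each state does so in at most one interval. By (2),

$$R_n\le S+4\sum_{i,\,r\ge0}\mathbb E\|D_{i,r}\|+4\sum_{\ell=1}^n\mathbb E\|\Lambda_\ell\| .\tag{10}$$

Whether record $\ell$ belongs to a given block is determined by $\mathcal F_{\ell-1}$. Thus, $D_{i,r}(t)$ is a sum of martingale differences, and $\mathbb E|D_{i,r}(t)|^2\le Mp_{i,r}x(t)$. It vanishes unless $N_i\ge M$, so Cauchy–Schwarz gives $\mathbb E|D_{i,r}(t)|\le p_{i,r}\sqrt{Mx(t)}$. As $\int w\sqrt x=2$, (4) and (5) bound the first sum in (10) by $CS\sqrt m$. It remains to bound the second sum.

### 3) Accuracy of one table

Fix a block $(k,r)$ of size $M=2^r\ge1$, with entries $(u_b,j_b)$. Let $\bar u(u)$ be the largest element of $\{0,u_1,\dots,u_M\}$ not exceeding $u$. The *cells* are the intervals on which $\bar u$ is constant. Let $I_b$ be the cell starting at $u_b$, and write $|I|=\int_Ie^{-u}du$. The noise of the table is

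$$Z_{k,r}(u)=\boldsymbol v_{J_{k,r}(u)}-P_k(\bar u(u))=\sum_b\mathbf 1_{I_b}(u)\,\zeta_b,\qquad\zeta_b=\boldsymbol v_{j_b}-P_k(u_b).$$

Given the gaps, the $\zeta_b$ are independent and centered, with $|\zeta_b|\le\sqrt2$. Define

$$\gamma_{k,r}=\int_0^\infty\eta(u)\,|P_k(\bar u(u))-P_k(u)|\,du,\qquad\beta_{k,r}=\sum_b|I_b|\int_{I_b}\rho .$$

**Lemma 3.** *We have $\mathbb E[\gamma_{k,r}]\le CM^{-1/2}$ and $\mathbb E[\beta_{k,r}^2]\le CM^{-2}$.*

*Proof.* The points $x(u_b)$ are i.i.d. uniform on $[0,1]$. Let $I(u)$ be the cell containing $u$. Its image under $x$ extends more than $z$ to a given side of $x(u)$ with probability at most $e^{-Mz}$. Hence, $\mathbb E|I(u)|^2\le8/M^2$. Since $\beta_{k,r}\le\int\rho(u)|I(u)|\,du$, Minkowski's inequality gives the second claim.

By (6) and Cauchy–Schwarz,

$$(\mathbb E\gamma_{k,r})^2\le C\,\mathbb E\int_0^\infty e^{-3u/2}|P_k(\bar u(u))-P_k(u)|^2du .\tag{11}$$

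The event $\bar u(u)=0$ has probability $e^{-Mu}$, and contributes at most $2/M$ to the expectation. At $v\in(0,u)$, the variable $\bar u(u)$ has density $My(1-yx(d))^{M-1}$, where $y=e^{-v}$ and $d=u-v$. Moreover, $e^{-3u/2}=y^{3/2}e^{-3d/2}$, and for $x,y\in(0,1]$,

$$y^{5/2}(1-yx)^{M-1}\le e\,y^{5/2}e^{-Myx}\le C\min\{1,(Mx)^{-5/2}\}.$$

We use this bound and then integrate over $v$ by Lemma 1. The remaining contribution to (11) is at most

$$C\int_0^\infty d\,e^{-3d/2}M\min\{1,(Mx(d))^{-5/2}\}\,\mathrm dd\le C\int_0^1Mx\min\{1,(Mx)^{-5/2}\}\,dx\le\frac CM,$$

where we used $d\,e^{-d/2}\le x(d)$. ∎

### 4) How often a table is used

Let $r_k(\ell)$ be the index of the current block of $k$ at the start of interval $\ell$. Fix $k$ and $s\ge0$, and put $y_\ell=P_{X_{\ell-1}k}(s)$ and $\kappa=\kappa(s)$.

**Lemma 4.** *We have $\mathbb E\sum_{\ell\le n}\mathbf 1\{r_k(\ell)=-1\}y_\ell\le\kappa$. Further, let $M=2^r\ge1$.*

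*(a) If $g\ge0$ is a function of block $(k,r)$, then*

$$\mathbb E\Big[g\sum_{\ell\le n}\mathbf 1\{r_k(\ell)=r\}y_\ell\Big]\le2M\kappa\,p_{k,r}\,\mathbb E[g].$$

*(b) The sum $U=\sum_{\ell\le n}\mathbf 1\{r_k(\ell)\le r\}y_\ell$ satisfies*

$$\mathbb E\big[U\,\mathbf 1\{U>8\kappa M\}\big]\le\frac\kappa M\,\mathbb E\min\{N_k+1,4M\}.$$

*Proof.* The chain $X_\ell$ has transition matrix $A=(I-Q)^{-1}$. Using $A-I=AQ$ and $Q\int_0^sP(v)\,dv=P(s)-I$, we get

$$P(s)=I+(A-I)\Big(I-P(s)+\int_0^sP(v)\,dv\Big).$$

Let $h$ be the $k$th column of the last factor. Its entries lie in $[-1,s+1]$, and

$$y_\ell=\mathbf 1\{X_{\ell-1}=k\}+\mathbb E[h(X_\ell)-h(X_{\ell-1})\mid\mathcal F_{\ell-1}].$$

Let $\nu\le\nu'$ be bounded stopping times such that at most one of the records $\nu+1,\dots,\nu'$ is from $k$. Optional stopping gives

$$\mathbb E\Big[\sum_{\nu<\ell\le\nu'}y_\ell\,\Big|\,\mathcal F_\nu\Big]\le1+(s+2)=\kappa .\tag{12}$$

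Let $\nu_N$ be the minimum of $n$ and the index of the $N$th record from $k$, with $\nu_0=0$. Put $W_N=\sum_{\nu_N<\ell\le\nu_{N+1}}y_\ell$. Then

$$\mathbb E[W_N\mid\mathcal F_{\nu_N}]\le\kappa\,\mathbf 1\{\nu_N<n\},\qquad\mathbb E[W_N^2\mid\mathcal F_{\nu_N}]\le2\kappa^2\,\mathbf 1\{\nu_N<n\}.\tag{13}$$

The first bound is (12). For the second, write $W_N^2\le2\sum_\ell y_\ell\sum_{\ell'\ge\ell}y_{\ell'}$, with both indices in $(\nu_N,\nu_{N+1}]$. Apply (12) to the inner sum given $\mathcal F_{\ell-1}$, and then to the outer sum.

The sum over $\{r_k(\ell)=-1\}$ is $W_0$, which proves the first claim. The sum in (a) is $\sum_{N=2M-1}^{4M-2}W_N$. For these $N$, on $\{\nu_N<n\}$, the value of $g$ is known at time $\nu_N$, and $N_k\ge M$. Hence, $\mathbb E[gW_N]\le\kappa\,\mathbb E[g\mathbf 1\{N_k\ge M\}]=\kappa p_{k,r}\mathbb E[g]$, which proves (a).

For (b), we have $U\le4M\kappa+\Xi$, where $\Xi=\sum_{N<4M}(W_N-\mathbb E[W_N\mid\mathcal F_{\nu_N}])$. This is a sum of martingale differences, so (13) gives $\mathbb E[\Xi^2]\le2\kappa^2\,\mathbb E\min\{N_k+1,4M\}$. On $\{U>8\kappa M\}$, we have $\Xi>4\kappa M$, and hence $U\le2\Xi\le\Xi^2/(2\kappa M)$. ∎

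### 5) Averaging of the noise

Fix a state $i$ and an integer $q\ge0$, and let $L=2^q$. For all $k$ and $0\le r\le\log_2n$, define the deterministic functions

$$f_{k,r}(s)=e^{-s}P_{ik}(s)\,\mathbf 1\{LP_{ik}(s)\le8\kappa(s)2^r\},$$

and put $\Psi_{k,r}=f_{k,r}*Z_{k,r}$. These are independent elements of $L^1(w\,dt;\mathbb R^S)$, and they are bounded by (7). We apply Lemma 2 to them with $\lambda_{k,r}=a_{ik}\theta_r$.

We need the following bound, obtained by expanding the fourth power. If $z_b$ are independent centered vectors in a Hilbert space, with norms at most $\alpha_b$, then

$$\mathbb E\Big\|\sum_bz_b\Big\|^4\le3\Big(\sum_b\alpha_b^2\Big)^2 .\tag{14}$$

Write $\Psi_{k,r}=\sum_bc_b\zeta_b$, where $c_b=f_{k,r}*\mathbf 1_{I_b}$. By (7), (6) and Cauchy–Schwarz,

$$\|c_b\zeta_b\|^2\le2a_{ik}^2\Big(\int_{I_b}\eta\Big)^2\le2a_{ik}^2\,|I_b|\int_{I_b}\rho .$$

We apply (14) to the scalars $\varphi(c_b\zeta_b)$, conditionally on the gaps, and then use Lemma 3. This gives $\omega_{k,r}\le12a_{ik}^4\,\mathbb E[\beta_{k,r}^2]\le Ca_{ik}^44^{-r}$. By (5),

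$$\sum_{k,r}\frac{\omega_{k,r}}{\lambda_{k,r}^3}\le\frac C{\sqrt m}.\tag{15}$$

To bound $H$, we use the Hilbert norm $\|g\|_*^2=\int(w^2/\rho)|g|^2$. By Cauchy–Schwarz, $\|g\|\le C\|g\|_*$, and

$$c_b(t)^2\le|I_b|\int_{I_b}e^uf_{k,r}(t-u)^2\,du .$$

The second inequality in (6) then gives $\sum_b\|c_b\|_*^2\le\beta_{k,r}\int\rho f_{k,r}^2$. We apply (14) conditionally on all gaps and signs, followed by Minkowski's inequality and Lemma 3, to get

$$\mathbb E\Big\|\sum_{k,r}\varepsilon_{k,r}\Psi_{k,r}\Big\|^4\le C\,\mathbb E\Big(\sum_{k,r}\beta_{k,r}\int\rho f_{k,r}^2\Big)^2\le C\Big(\sum_{k,r}2^{-r}\int\rho f_{k,r}^2\Big)^2 .$$

Because of the indicator in $f_{k,r}$, we have $\sum_r2^{-r}f_{k,r}(s)^2\le16\kappa(s)P_{ik}(s)/L$. Summing over $k$ shows that the last display is at most $C/L^2$.

Lemma 2 and (15) therefore provide a random variable $H_{i,q}$ with $\mathbb E[H_{i,q}^4]\le C4^{-q}$ such that, for every set $B$ of pairs $(k,r)$,

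$$\Big\|\sum_{(k,r)\in B}\Psi_{k,r}\Big\|\le\sum_{(k,r)\in B}a_{ik}\theta_r+\frac C{\sqrt m}+H_{i,q}.\tag{16}$$

### 6) Completion of the proof

Suppose that record $\ell\le n$ belongs to block $(i,q)$, and write $r_k=r_k(\ell)$. For $r_k\ge0$, the error of the table in (8) is the sum of the noise $Z_{k,r_k}(u)$ and the bias $P_k(\bar u(u))-P_k(u)$. In the noise term, we split $e^{-s}P_{ik}(s)$ into $f_{k,r_k}(s)$ and the remainder. We apply (16) with $B=\{(k,r_k):r_k\ge0\}$, and use (7) for all other terms. This gives

$$\begin{aligned}\|\Lambda_\ell\|\le{}&C\sum_{k:\,r_k=-1}a_{ik}+\sum_{k:\,r_k\ge0}a_{ik}(\gamma_{k,r_k}+\theta_{r_k})\\&+C\sum_{k:\,r_k\ge0}\int_0^\infty\rho(s)P_{ik}(s)\mathbf 1\{2^qP_{ik}(s)>8\kappa(s)2^{r_k}\}\,ds+\frac C{\sqrt m}+H_{i,q}.\end{aligned}\tag{17}$$

We sum each of the five terms over $\ell\le n$ and take expectations.

- The first term gives at most $CS$, by the first claim of Lemma 4 and the integrability of $\kappa\rho$.
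- By Lemma 3, $\mathbb E[\gamma_{k,r}]\le C\theta_r$. By Lemma 4(a), the second term gives at most $C\sum_{k,r}2^r\theta_rp_{k,r}$. This is at most $CS\sqrt m$ by (4) and (5).
- For the third term, fix $k$, $s$ and $r$. If $r_k(\ell)=r$, then all of the first $\ell$ intervals are counted in the sum $U$ of Lemma 4(b), and at least $2^q$ of them start from $i$. Hence, $U\ge2^qP_{ik}(s)$. The terms whose indicator equals one thus add up to at most $U\mathbf 1\{U>8\kappa(s)2^r\}$. By Lemma 4(b), the expectation of this, summed over $k$, is at most $4\kappa(s)S\min\{1,m/2^r\}$. Summing over $r$ by (5) and integrating against $\rho$ gives at most $CS\sqrt m$.
- The fourth term gives $Cn/\sqrt m=CS\sqrt m$.
- The variable $H_{i,q}$ appears at most $2^q$ times, and only if $N_i\ge2^q$. By Hölder's inequality, concavity, (4) and (5), the fifth term gives at most
$$C\sum_{i,q}2^{q/2}p_{i,q}^{3/4}\le CS\sum_q2^{q/2}\min\{1,m/2^q\}^{3/4}\le CS\sqrt m .$$

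Substituting into (10) yields $R_n\le CS\sqrt m=C\sqrt{Sn}$.

## Appendix D: Proof of Theorem 2

We use Assouad's method [21], with $\mu=1$. Let $D=\lfloor S/2\rfloor$, $\epsilon=\frac14\sqrt{D/n}$ and $\lambda=\ln(4/\epsilon)$. The states are the pairs $(g,\sigma)$, with group $g\in\{1,\dots,D\}$ and sign $\sigma=\pm1$. For $\vartheta\in\{\pm1\}^D$, put $\pi(g,\sigma)=(1+\sigma\vartheta_g\epsilon)/(2D)$.

At rate $1$, the whole state is redrawn from $\boldsymbol\pi$. At rate $\lambda$, only the sign is redrawn, from $\pi(\cdot\mid g)$. This chain is irreducible and reversible, and we start it from $\boldsymbol\pi$. For a state $i$ in group $g$,

$$P_{ij}(t)=e^{-(1+\lambda)t}\mathbf 1\{j=i\}+e^{-t}(1-e^{-\lambda t})\pi(j\mid g)+(1-e^{-t})\pi(j).$$

Hence, for $t\ge1$ and every $j\ne(g,\vartheta_g)$,

$$P_{i,(g,\vartheta_g)}(t)-P_{ij}(t)\ge e^{-t}\big((1-e^{-\lambda t})\epsilon-e^{-\lambda t}\big)\ge\frac\epsilon2e^{-t}.\tag{18}$$

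Fix $\ell\le n$ and $g$, and condition on $X_{\ell-1}$ lying in group $g$. Reveal to the estimator the past of the group process and all past redraw times. Their joint law does not depend on $\vartheta$. Given this information, each sampled sign is either a known repetition or an independent draw.

A query gap contains no redraw of the whole state with probability $1/2$. The conditional expected number of the samples $X_0,\dots,X_{\ell-1}$ in group $g$ is therefore at most $\sum_{a=0}^{\ell-1}(2^{-a}+1/D)\le2n/D$.

Flipping $\vartheta_g$ changes the law of one draw in group $g$ by KL divergence $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$, and leaves the other draws unchanged. The total divergence is at most $8\epsilon^2n/D=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Thus, for uniformly random $\vartheta$ and each $t$, we have $\hat j_\ell(t)\ne(g,\vartheta_g)$ with conditional probability at least $1/4$. By (2) and (18), the regret averaged over $\vartheta$ is at least

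$$n\cdot\frac14\cdot\frac\epsilon2\int_1^\infty e^{-2t}dt=\frac{e^{-2}}{64}\sqrt{Dn}.$$

Since $D\ge S/3$, some $\vartheta$ gives the claim.

## Appendix E: Proof of Corollary 2

We may assume that $\mu t_0\ge1$, and we let $n=\lceil\mu t_0\rceil$. Given the observations up to any time, the expected loss against the MAP estimator at that time lies in $[0,1]$. Hence, the expected total loss over $[0,t_0]$ is at most

$$\frac{R_n}\mu+\mathbb E(t_0-G_n)^+\le\frac{C\sqrt{Sn}+\sqrt n}\mu ,$$

since $G_n$ has mean at least $t_0$ and variance $n/\mu^2$. Dividing by $t_0$ and using $n\le2\mu t_0$ proves the claim.

## Appendix F: Proof of Theorem 3

Take $\mu=1$ and the stationary ring of Section VI-A. It has $S'=D(K+1)$ states, which we label by a uniformly random permutation. Let $n\ge S'$ and $m'=n/S'$. The slow states have total stationary mass at most $K^{-1/2}\le1/2$.

*Freshness of the MAP estimator.* From any state, consider the time at which the chain enters the $q$th slow state ahead, for $q\le K$. Its variance is at most $2qK^{-3}\le2K^{-2}$. Its mean $\tau_q$ is at most $2$, and $\tau_{q+1}-\tau_q\ge1/K$.

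By Chebyshev's inequality, the entry occurs within $2/K$ of $\tau_q$ with probability at least $1/2$. The expected time spent in this slow state during $[\tau_q-2/K,\tau_q+3/K]$ is therefore at least $K^{-3/2}/4$. For $q=5,10,\dots$, these windows have disjoint interiors and lie in $[0,5]$. Hence, for every $i$ and an absolute constant $c_1>0$,

$$\int_0^\infty e^{-t}\max_jP_{ij}(t)\,dt\ge e^{-5}\lfloor K/5\rfloor K^{-3/2}/4\ge c_1K^{-1/2}.$$

*Occupation bounds.* Let $h_j$ be the mean holding time of state $j$. The duration $\Theta$ of one lap satisfies $\mathbb E e^{-\alpha\Theta}\le(1+\alpha/K^2)^{-DK}\le(1+\alpha D/K)^{-1}$ for $\alpha>0$. Summing over laps gives

$$\int_0^\infty e^{-\alpha t}P_{ij}(t)\,dt\le h_j\Big(1+\frac K{\alpha D}\Big).\tag{19}$$

In particular, $A=(I-Q)^{-1}$ satisfies $A_{ij}\le2h_j$.

With $z=1-1/n$, we have $\sum_{a\ge1}z^aA^a=z\int_0^\infty e^{-t/n}P(t)\,dt$, and $z^a\ge1/e$ for $a<n$. So, for every fast state $i$ and every state $j$, (19) gives

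$$\sum_{a=0}^{n-1}(A^a)_{ji}\le1+e\Big(\frac1{K^2}+\frac n{KD}\Big)\le Cm' .$$

*Freshness of a local estimator.* Fix $\ell\le n$, and let $F$ be the event that $X_{\ell-1}$ is fast. Let $N$ be the number of earlier records from $X_{\ell-1}$, and let $N'$ be the number of these that end in a slow state. By stationarity and the last display, $\mathbb E[N\mathbf 1_F]\le Cm'$, and

$$\mathbb E[N'\mathbf 1_F]=\sum_{i\text{ fast}}\ \sum_{j\text{ slow}}\pi_iA_{ij}\sum_{a=1}^{\ell-1}(A^{\ell-1-a})_{ji}\le Cm'K^{-1/2}.$$

Call a state *seen* if it is $X_{\ell-1}$ or the end state of one of these $N$ records. On $F$, the outputs that name a seen state earn a total expected fresh time of at most

$$\sum_{j\text{ seen}}A_{X_{\ell-1}j}\le2K^{-3/2}N'+2K^{-2}(N+1).$$

Given the unlabeled trajectory and the labels of the seen states, the other labels are uniformly arranged. They are also conditionally independent of the output of a local estimator. If there are $u\ge1$ unseen states, an unseen label is thus correct with probability at most $1/u\le(S'-u+1)/S'\le(N+2)/S'$.

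Since $S'\ge K^2$, the expected fresh time on $F$ in interval $\ell$ is at most $Cm'/K^2$. The contribution to (2) from the complement of $F$ is nonnegative. Hence, for some labeling,

$$\frac{R_n}n\ge\frac{c_1}2K^{-1/2}-\frac{Cm'}{K^2}.\tag{20}$$

*Choice of parameters.* Given $S$ and $n$, let $K=\lceil C_0(n/S)^{2/3}\rceil$ and $D=\lfloor S/(K+1)\rfloor$, where $C_0\ge5$ is a large absolute constant. If $n\le cS^{7/4}$ with $c$ small enough, then $K(K+1)\le S$. Therefore, $D\ge K$, $S/2\le S'\le S$ and $m'\le2n/S$.

For $C_0$ large enough, the right side of (20) is at least $c_1K^{-1/2}/4$. This gives $R_n\ge c\,n(S/n)^{1/3}=cS^{1/3}n^{2/3}$.
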